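\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ls}{\mathcal L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\Hp}{\C^+_{-\omega}}
\newcommand{\ess}{\sigma_{\rm ess}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf A sharp threshold for LQR based $\omega$-stabilization\\[1ex]
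by early lumping, with application to\\[1ex] heat equations with memory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Early lumping produces a controller for a PDE from the Riccati equation of a finite-dimensional approximation. We determine the decay rates $\omega$ for which this procedure converges. We allow any linear system on a Hilbert space with finitely many bounded inputs, any coercive state weight, and any approximation whose semigroups and adjoint semigroups converge strongly. To the approximation we attach a number $\omega_*$ which does not depend on the actuators or the weights. For an $\omega$-stabilizable system, the Riccati solutions converge strongly if and only if $\omega<\omega_*$. For achievable rates $\omega>\omega_*$, the gains are unbounded or fail to exist for a generic control operator. Among Galerkin approximations of a given form, the least value of $\omega_*$ is given by the essential numerical range. For a class of heat equations with memory we obtain $\omega_*$ from a symmetric eigenvalue problem, and show that at achievable rates above it the gains diverge for every control operator. The failure can be severe. We exhibit a stable and $\omega$-stabilizable rod, with memory in part of its length, which is destabilized by LQR controllers computed with hat functions on uniform meshes: every prescribed growth rate is exceeded on a set of meshes of positive lower density.
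\end{abstract}

\noindent{\bf Keywords}. Essential numerical range, Galerkin approximation, linear quadratic regulator problem, Riccati equation, spectral pollution, uniform stabilizability

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $\chi$ be the indicator function of a nonempty open set $\Omega_1\subset\Omega$. A body which conducts heat with memory in $\Omega_1$, and by Fourier's law elsewhere, is described by
\begin{equation}\label{eq:pde}
 y_t-\eta\Delta y-\int_0^t e^{-\kappa(t-s)}\operatorname{div}\big(\chi\nabla y(s)\big)\dd s=\sum_{i=1}^m b_iu_i(t),\qquad y|_{\partial\Omega}=0 .
\end{equation}
Here $\eta,\kappa>0$ are constants, $b_i\in L^2(\Omega)$ are the actuators and $u_i$ are the inputs. The $\omega$-stabilization problem asks for a state feedback under which all solutions decay faster than $e^{-\omega t}$. With finitely many inputs this is possible only for $\omega$ below a finite number $\omega_0$. The usual way to compute the feedback is early lumping: one discretizes the equation in space and solves a linear quadratic regulator (LQR) problem for the resulting matrices. This work asks when that procedure can be trusted, both for \eqref{eq:pde} and for general linear systems.

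For $\Omega_1=\Omega$, Sistla, Akram, Mitra and Natarajan \cite{SAMN}, building on \cite{AM}, showed that $\omega_0=\kappa+1/\eta$. They proved that Galerkin approximations which use the same space for the temperature and the memory give convergent gains for every $\omega<\omega_0$ at which the system is $\omega$-stabilizable. A one-dimensional model with advection is treated in \cite{SN}.

The classical convergence theorems for early lumping \cite{BK,Gi,It} require the approximations to be uniformly stabilizable. For wave equations this property can be lost through high frequencies \cite{BIW,RTT}. For parabolic equations, Banks and Kunisch \cite{BK} proved that Galerkin approximations inherit it from the PDE, and rates of convergence are known under stronger hypotheses \cite{BR,LT}. The argument of \cite{BK} needs the form domain to be compactly embedded in the state space. This fails in the presence of memory, and \cite{SAMN,SN} replace it by arguments specific to their equations. Natarajan and Paunonen \cite[Remark 4.2]{NP} identify this step as the only use of compactness in their design of reduced-order controllers. The conclusion has also been used for Galerkin schemes with a merely continuous embedding, see the proof of \cite[Lemma 2.2]{PP}. It is therefore natural to ask exactly when uniform stabilizability is inherited, and what happens to the controllers when it is not.

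In this article we answer the first question and show that the consequences of failure can be serious. Throughout, there are finitely many bounded inputs, the state weight is coercive and $\omega<\omega_0$.
\begin{itemize}
\item Every approximation with strongly convergent semigroups and adjoint semigroups has a threshold $\omega_*$, independent of the actuators. For an $\omega$-stabilizable system, uniform stabilizability and strong convergence of the Riccati solutions each hold if and only if $\omega<\omega_*$. For $\omega>\omega_*$ the gains diverge for a generic control operator, that is, they are unbounded or fail to exist for infinitely many orders. This is our main result, Theorem \ref{thm:main}.
\item The least threshold among the Galerkin schemes of a given form is determined by its essential numerical range (Theorem \ref{thm:galerkin}). It is infinite precisely in the compact case of \cite{BK}. In general, the conclusion of \cite{BK} is false without compactness.
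\item For a class of systems containing \eqref{eq:pde}, both $\omega_0$ and $\omega_*$ are given by self-adjoint problems, and for $\omega>\omega_*$ the gains diverge for \emph{every} control operator (Theorem \ref{thm:memory}). The convergence theorem of \cite{SAMN} is a case in which $\omega_*=\omega_0$.
\item Take the one-dimensional example of \cite{SAMN}, with the same constants, actuator and hat functions, and remove the memory from $(\sqrt{2/3},1)$. The system remains stable and $\omega$-stabilizable. Yet for every $s_0>0$, the computed controller makes it grow faster than $e^{s_0t}$ on a set of meshes of positive lower density (Theorem \ref{thm:rod}). In two dimensions, $\omega_*<\omega_0$ can occur even on meshes fitted to the interface (Theorem \ref{thm:plate}).
\end{itemize}

Several of our tools come from spectral approximation. The threshold is defined by a variant of the limiting essential spectrum of \cite{BBL,Bo}. The construction in Theorem \ref{thm:galerkin} adapts the known method of producing spectral pollution in the essential numerical range \cite{BMT}. The second example is related to the mesh conditions needed for elliptic problems with sign-changing coefficients \cite{BCC}. We link these notions to the Riccati gains through Kalman's return difference identity \cite{Ka}, which lets us count the eigenvalues that a bounded LQR gain can move.

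Section \ref{sec2} formulates the problem, and Section \ref{sec3} introduces the threshold. Section \ref{sec4} contains the main theorem and its form for equations with memory. The two examples are in Section \ref{sec5}, and Section \ref{sec6} concludes.

\medskip\noindent{\bf Notations and definitions}. We write $\C^+_\alpha=\{s\in\C\mid\Re s>\alpha\}$. Spaces and operators are real, and are complexified when spectra are discussed. An operator and its adjoint thus have the same spectrum. Eigenvalues are counted with algebraic multiplicity, and $\ess$ denotes the essential spectrum of a self-adjoint operator. A sequence is \emph{weakly null} if it tends weakly to zero. Sequences may be indexed by any infinite subset of $\mathbb N$, and subsequences are not relabelled. The letter $c$ denotes positive constants independent of $n$.

\section{Problem statement}\label{sec2}

Let $A$ generate a strongly continuous semigroup $\mathbb T$ on an infinite-dimensional separable Hilbert space $X$, and let $B\in\Ls(\R^m,X)$. The pair $(A,B)$ is \emph{$\omega$-stabilizable} if $A+\omega I+BK$ is exponentially stable for some $K\in\Ls(X,\R^m)$. Let $\omega_0$ be the supremum of the $\omega\in\R$ for which this holds for some $m$ and some $B$.

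A \emph{scheme} consists of finite-dimensional subspaces $V_n\subset X$, with orthogonal projections $P_n$, and operators $A_n\in\Ls(V_n)$. All our schemes satisfy the following standard condition.

\begin{framed}
\begin{assumption}\label{as}
For each $x\in X$, $e^{A_nt}P_nx\to\mathbb T(t)x$ and $e^{A_n^*t}P_nx\to\mathbb T(t)^*x$, uniformly for $t$ in bounded intervals.
\end{assumption}
\end{framed}

It follows that $\|e^{A_nt}\|\le ce^{\zeta t}$ for some $\zeta>0$, and that the resolvents and their adjoints converge strongly on $\C^+_\zeta$. Taking $x_n=(s-A_n)^{-1}P_n(s-A)x$ we see that
\begin{equation}\label{eq:graph}
 \text{for each }x\in D(A)\text{ there are }x_n\in V_n\text{ with }x_n\to x,\quad A_nx_n\to Ax,
\end{equation}
and likewise for the adjoints. By the Dyson--Phillips series, Assumption \ref{as} is preserved when we add bounded operators which converge strongly together with their adjoints.

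The main examples are \emph{Galerkin schemes}. Here a Hilbert space $V$ is densely and continuously embedded in $X$. The operator $-A$ is associated with a bounded bilinear form $\fa$ on $V$ satisfying $\fa(v,v)+\zeta\|v\|^2\ge c\|v\|_V^2$. The spaces $V_n\subset V$ satisfy $\operatorname{dist}_V(v,V_n)\to0$ for each $v\in V$, and $\ip{A_nv}{w}=-\fa(v,w)$ for $v,w\in V_n$. Then $\mathbb T$ is analytic and Assumption \ref{as} holds \cite{BI}.

Fix a self-adjoint coercive $Q\in\Ls(X)$. We take the input weight to be the identity, since a positive definite weight can be absorbed in $B$. If $(A,B)$ is $\omega$-stabilizable, the equation
\[
 (A+\omega I)^*\Pi+\Pi(A+\omega I)-\Pi BB^*\Pi+Q=0
\]
has a unique nonnegative solution, and $K_\infty=-B^*\Pi$ makes $A+\omega I+BK_\infty$ exponentially stable \cite[Theorem 6.2.7]{CZ}. With $B_n=P_nB$ and $Q_n=P_nQ|_{V_n}$, early lumping solves instead
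\begin{equation}\label{eq:are}
 (A_n+\omega I)^*\Pi_n+\Pi_n(A_n+\omega I)-\Pi_nB_nB_n^*\Pi_n+Q_n=0,\qquad K_n=-B_n^*\Pi_n .
\end{equation}
A nonnegative solution exists exactly when $(A_n,B_n)$ is $\omega$-stabilizable, and it is then unique and stabilizing. If there is none we put $\|\Pi_n\|=\|K_n\|=\infty$. The pairs $(A_n+\omega I,B_n)$ are \emph{uniformly stabilizable} if, for large $n$, there are uniformly bounded feedbacks giving exponential stability with constants independent of $n$.

\begin{framed}
\begin{problem}\label{prob}
Given a scheme, find all $\omega<\omega_0$ for which the solutions of \eqref{eq:are} converge. For the remaining $\omega$, describe the gains $K_n$ and their effect on the system $(A,B)$.
\end{problem}
\end{framed}

We will use three known results.
\begin{enumerate}
\item[(R1)] If $\omega<\omega_0$, the spectrum of $A$ in $\overline{\Hp}$ consists of finitely many isolated eigenvalues of finite multiplicity. In that case $(A,B)$ is $\omega$-stabilizable if and only if $B^*v\ne0$ for every corresponding eigenvector $v$ of $A^*$ (the Hautus test). If $\mathbb T$ is analytic, this form of the spectrum conversely implies $\omega<\omega_0$. See \cite[Theorem 5.2.6]{CZ}.
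\item[(R2)] Let $F_n\in\Ls(V_n)$ satisfy $\|e^{F_nt}\|\le ce^{ct}$. Uniform exponential stability of the $F_n$ is equivalent to a uniform bound for $(s-F_n)^{-1}$ on $\overline{\C_0^+}$. It is also equivalent to $\int_0^\infty\|e^{F_nt}x\|^2\dd t\le c\|x\|^2$ for all $n$ and $x\in V_n$. These are the theorems of Gearhart--Pr\"uss and Datko \cite[Section V.1]{EN} applied to $\bigoplus_nF_n$; compare \cite{LZ}.
\item[(R3)] Let $(A,B)$ be $\omega$-stabilizable. If, for large $n$, the $\Pi_n$ are bounded and the $A_n+\omega I+B_nK_n$ are uniformly exponentially stable, then $\Pi_nP_n\to\Pi$ strongly \cite[Theorem 2.2]{BK}.
\end{enumerate}

\section{Properties of the approximate state operators}\label{sec3}

Section \ref{sec3.1} defines the threshold of a scheme. Section \ref{sec3.2} proves uniform stabilizability below it, and Section \ref{sec3.3} finds its least value among Galerkin schemes.

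\subsection{Spurious sequences}\label{sec3.1}

\begin{definition}
A \emph{spurious sequence} consists of complex numbers $\lambda_n$ and weakly null unit vectors $v_n\in V_n$ such that $(A_n^*-\lambda_n)v_n\to0$ and $\Re\lambda_n$ converges to a real number $-\gamma$. We call $\gamma$ its \emph{rate}, and $\lim\lambda_n$, if it exists, its \emph{limit}. The \emph{threshold} $\omega_*$ of the scheme is the infimum of all rates, with $\omega_*=\infty$ if there is no spurious sequence.
\end{definition}

Every rate is at least $-\zeta$. The weak topology of the unit ball is metrizable, so a diagonal argument shows that a finite $\omega_*$ is itself a rate.

\begin{lemma}\label{lem}
(a) Let $v_n\in V_n$ converge weakly to $v$, with $(A_n^*-\lambda_n)v_n\to0$. If $|\lambda_n|\to\infty$, then $v=0$. If $\lambda_n\to\lambda$, then $v\in D(A^*)$ and $A^*v=\lambda v$.

(b) Let $\Gamma\subset\C\setminus\sigma(A)$ be compact and contain no limit of a spurious sequence. For large $n$ the resolvents of $A_n$ and $A_n^*$ are uniformly bounded on $\Gamma$, and they converge strongly there to those of $A$ and $A^*$.

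(c) Let $\mathbb D\subset\C^+_{-\omega_0}$ be a closed disc with center $\mu$ which contains no other point of $\sigma(A)$. Let $r\ge0$ be the multiplicity of $\mu$ as an eigenvalue of $A$. Suppose that $\partial\mathbb D$ contains no limit of a spurious sequence. Then, for large $n$, $A_n$ has at least $r$ eigenvalues in $\mathbb D$. Along a spurious sequence with limit $\mu$ it has at least $r+1$.
\end{lemma}

\begin{proof}
(a) With $x_n$ as in \eqref{eq:graph} we have $\ip{v_n}{A_nx_n}-\lambda_n\ip{v_n}{x_n}\to0$. In the first case $\ip vx=0$, and in the second $\ip v{Ax}=\lambda\ip vx$, for all $x\in D(A)$.

(b) If the bound failed, there would be $\lambda_n\to\lambda\in\Gamma$ and unit vectors with $(A_n^*-\lambda_n)v_n\to0$. By (a) they would be weakly null, contrary to the hypothesis. The resolvents of $A_n$ and $A_n^*$ have equal norms. For $s\in\Gamma$ and $f=(s-A)x$ we now get
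\[
 (s-A_n)^{-1}P_nf-x_n=(s-A_n)^{-1}\big(P_nf-(s-A_n)x_n\big)\to0,
\]
and the same argument applies to the adjoints.

(c) By (b), the Riesz projections $E_n$ of $A_n^*$ for $\mathbb D$ converge strongly to that of $A^*$. If $f_1,\dots,f_r$ is an orthonormal basis of the range of the latter, then $E_nP_nf_i\to f_i$. Hence $\operatorname{rank}E_n\ge r$. Along a spurious sequence with limit $\mu$,
\[
 (s-A_n^*)^{-1}v_n-(s-\lambda_n)^{-1}v_n=(s-\lambda_n)^{-1}(s-A_n^*)^{-1}(A_n^*-\lambda_n)v_n\to0
\]
uniformly on $\partial\mathbb D$, so $E_nv_n-v_n\to0$. Since $v_n$ is weakly null, the Gram matrix of $E_nP_nf_1,\dots,E_nP_nf_r,E_nv_n$ tends to the identity.
\end{proof}

\subsection{Uniform stabilizability below the threshold}\label{sec3.2}

\begin{framed}
\begin{proposition}\label{pr:unif}
Let $\omega<\omega_*$ and let $F=A+\omega I+BK$ be exponentially stable. If $B_n'\in\Ls(\R^m,V_n)$ and $B_n'\to B$, then the operators $F_n=A_n+\omega I+B_n'K|_{V_n}$ are uniformly exponentially stable for large $n$.
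\end{proposition}
\end{framed}

\begin{proof}
The $F_n$ form a scheme for $F$. If the claim is false, (R2) gives unit vectors $v_n$ and numbers $\lambda_n$ with $\Re\lambda_n\ge0$ and $(F_n^*-\lambda_n)v_n\to0$. The growth bound shows that $\Re\lambda_n$ is bounded, and we may assume that it converges. As $F^*$ has no eigenvalue in $\overline{\C^+_0}$, Lemma \ref{lem}(a) shows that $v_n$ is weakly null. Therefore $(B_n')^*v_n\to0$, and $(A_n^*+\omega-\lambda_n)v_n\to0$. This is a spurious sequence of rate at most $\omega$, a contradiction.
\end{proof}

\subsection{The least threshold of a Galerkin scheme}\label{sec3.3}

For a form $\fa$ as in Section \ref{sec2}, let
\[
 \omega_\fa=\inf\Big\{\liminf_{k}\fa(v_k,v_k)\ \Big|\ v_k\in V\text{ real},\ \|v_k\|=1,\ v_k\text{ weakly null in }X\Big\}.
\]
This is the left edge of the essential numerical range of $\fa$. By the coercivity estimate, $\omega_\fa=\infty$ if and only if $V$ is compactly embedded in $X$.

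\begin{framed}
\begin{theorem}\label{thm:galerkin}
Every Galerkin scheme for $\fa$ has $\omega_*\ge\omega_\fa$. Every such scheme can be turned into one with $\omega_*=\omega_\fa$ by adding at most one basis vector to each $V_n$.
\end{theorem}
\end{framed}

\begin{proof}
Along a spurious sequence, $-\Re\lambda_n=\fa(\Re v_n,\Re v_n)+\fa(\Im v_n,\Im v_n)+o(1)$. For $\gamma<\omega_\fa$, every real weakly null sequence $w_n\in V$ satisfies $\liminf(\fa(w_n,w_n)-\gamma\|w_n\|^2)\ge0$. Applying this to $\Re v_n$ and $\Im v_n$ gives $\omega_*\ge\omega_\fa$.

Let $\omega_\fa<\infty$. A diagonal argument gives weakly null unit vectors $v_k$ with $\fa(v_k,v_k)\to\omega_\fa$. They are bounded in $V$, hence weakly null in $V$. For fixed $n$, the subspace
\[
 \{v\in V\mid \ip wv=\fa(w,v)=0\text{ for all }w\in V_n\}
\]
is closed and has finite codimension in $V$, so its $V$-distance from $v_k$ tends to zero. We can thus choose in it a unit vector $e_n$ with $|\fa(e_n,e_n)-\omega_\fa|<1/n$. The $e_n$ are weakly null because $e_n\perp V_n$. On $V_n\oplus\R e_n$ the Galerkin operator satisfies $A_n^*e_n=-\fa(e_n,e_n)e_n$, which gives a spurious sequence of rate $\omega_\fa$.
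\end{proof}

\section{LQR controller design}\label{sec4}

In this section $\omega<\omega_0$. Section \ref{sec4.1} derives the restrictions which bounded gains impose on a scheme. Section \ref{sec4.2} uses them to prove the main theorem, and Section \ref{sec4.3} treats equations with memory.

\subsection{Consequences of bounded gains}\label{sec4.1}

Suppose that $K_n$ exists, and put
\begin{gather*}
 G(s)=(s-A)^{-1}B,\qquad G_n(s)=(s-A_n)^{-1}B_n,\\
 N_n(s)=(s-A_n-B_nK_n)^{-1}B_n,\qquad M_n(s)=I+K_nN_n(s).
\end{gather*}
The functions $N_n$ and $M_n$ are analytic on $\overline{\Hp}$, and
\begin{equation}\label{eq:MN}
 (s-A_n)N_n=B_nM_n,\qquad M_n=(I-K_nG_n)^{-1},\qquad \det M_n=\frac{\det(s-A_n)}{\det(s-A_n-B_nK_n)} .
\end{equation}
So the zeros of $\det M_n$ in $\Hp$ are the eigenvalues of $A_n$ there, with their multiplicities. For $\Re s=-\omega$, equation \eqref{eq:are} reads $T^*\Pi_n+\Pi_nT=Q_n+K_n^*K_n$ with $T=s-A_n-B_nK_n$. Multiplying by $N_n^*$ and $N_n$ gives Kalman's identity
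\begin{equation}\label{eq:kalman}
 M_n(s)^*M_n(s)+N_n(s)^*QN_n(s)=I\qquad(\Re s=-\omega).
\end{equation}
By the maximum principle, $\|M_n\|\le1$ and $\|N_n\|\le c$ on $\Hp$, whatever the control operator.

\begin{framed}
\begin{proposition}\label{pr:bounded}
Let $B^{(n)}\to B$. Suppose that the gains $K_n$ computed with $B^{(n)}$ in place of $B$ exist and are bounded. Then the following hold for large $n$.

(a) If $\Re\lambda_n$ converges to a number larger than $-\omega$ and $\operatorname{dist}(\lambda_n,\sigma(A))\ge c$, then the matrices $M_n(\lambda_n)$ have uniformly bounded inverses.

(b) Let $\mathbb D\subset\Hp$ be a closed disc with center $\mu$ which contains no other point of $\sigma(A)$, and let $r\geq0$ be the multiplicity of $\mu$. Then $A_n$ has at most $r$ eigenvalues in $\mathbb D$.
\end{proposition}
\end{framed}

\begin{proof}
It suffices to prove each claim along a subsequence of an arbitrary subsequence. We may assume that $K_nP_n\to K$ pointwise on $X$ and, by Montel's theorem, that $M_n\to M$ locally uniformly in $\Hp$. For large $\Re s$ we have $G_n(s)\to G(s)$, hence $M(s)(I-KG(s))=I$. By analytic continuation this holds on $\Hp\setminus\sigma(A)$, so $M$ is invertible there. This proves (a) when $\lambda_n$ is bounded.

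If $\tau_n=\Im\lambda_n$ satisfies $|\tau_n|\to\infty$, Assumption \ref{as} and the Riemann--Lebesgue lemma give $G_n(s+i\tau_n)\to0$ for large $\Re s$. Then $M_n(s+i\tau_n)\to I$ for these $s$. By Vitali's theorem the convergence is locally uniform in $\Hp$, and (a) follows.

For (b), write $G(s)=G_0(s)+(s-A_\mu)^{-1}B_\mu$, where $A_\mu$ is the $r$-dimensional part of $A$ at $\mu$ and $G_0$ is analytic on $\mathbb D$. The function
\[
 \det(s-A_\mu)\det(I-KG(s))=\det\begin{bmatrix}s-A_\mu&B_\mu\\K&I-KG_0(s)\end{bmatrix}
\]
is analytic on $\mathbb D$. So $\det M$ vanishes in $\mathbb D$ only at $\mu$, and to order at most $r$. Hurwitz's theorem and \eqref{eq:MN} complete the proof.
\end{proof}

\subsection{Convergence and divergence of $\Pi_n$ and $K_n$}\label{sec4.2}

We can now state the main result.

\begin{framed}
\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, let $Q$ be coercive and let $\omega<\omega_0$.

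(i) Let $\omega<\omega_*$ and let $(A,B)$ be $\omega$-stabilizable. Then the pairs $(A_n+\omega I,B_n)$ are uniformly stabilizable, $\Pi_nP_n\to\Pi$ strongly and $\|K_nP_n-K_\infty\|\to0$. In particular, $A+\omega I+BK_nP_n$ is exponentially stable for large $n$.

(ii) Let $\omega\ge\omega_*$. For every $B$ we have $\limsup\|\Pi_n\|=\infty$, and the pairs $(A_n+\omega I,B_n)$ are not uniformly stabilizable.

(iii) Let $\omega>\omega_*$. For each $m$, we have $\limsup\|K_n\|=\infty$ for all $B$ outside a meager subset of $\Ls(\R^m,X)$.
\end{theorem}
\end{framed}

\begin{proof}
We use two observations. First, uniform stabilizability bounds $\Pi_n$, because $\ip{\Pi_nx}{x}$ is the least cost from the initial state $x$. Second, if $\Pi_n$ is bounded along some indices, then $F_n=A_n+\omega I+B_nK_n$ is uniformly exponentially stable along them. Indeed, $K_n$ is bounded and $\int_0^\infty\|Q^{1/2}e^{F_nt}x\|^2\dd t\le\ip{\Pi_nx}x$, so (R2) applies.

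(i) Proposition \ref{pr:unif} gives uniform stabilizability. The two observations and (R3) give strong convergence. As $m$ is finite, $\|K_nP_n-K_\infty\|=\|\Pi_nP_nB-\Pi B\|\to0$. Exponential stability persists under small bounded perturbations.

(ii) Take a spurious sequence of rate $\omega_*$ and suppose that $\Pi_n$ is bounded along it. Then $(s-F_n^*)^{-1}$ is uniformly bounded on $\C^+_{-\epsilon}$ for some $\epsilon>0$. But $B^*v_n\to0$, so $(F_n^*-\lambda_n-\omega)v_n\to0$, while $\Re\lambda_n+\omega\to\omega-\omega_*\ge0$. This is a contradiction. The first observation gives the remaining claim.

(iii) We distinguish two cases.

\emph{Case 1: some spurious sequence of rate less than $\omega$ satisfies $\operatorname{dist}(\lambda_n,\sigma(A))\ge c$.} We show that each set
\[
 \mathcal B_j=\{B\mid\|K_n\|\le j\text{ for all }n\ge j\}
\]
is nowhere dense. Suppose that $\mathcal B_j$ is dense in a ball with center $B$. Let $\delta_n=\|(A_n^*-\lambda_n)v_n\|$. One of $\Re v_n$, $\Im v_n$ has norm at least $1/\sqrt2$. Adding a multiple of it, with a suitable sign, to the first column of $B$, we see that the open set $\{B'\mid\|(B')^*v_n\|>\sqrt{\delta_n}\}$ has distance $O(\sqrt{\delta_n})$ from $B$. Hence there are $B^{(n)}\in\mathcal B_j$ with
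\[
 B^{(n)}\to B,\qquad \|(B^{(n)})^*v_n\|>\sqrt{\delta_n}.
\]
Form $N_n$ and $M_n$ with $B^{(n)}$, and pair the first identity in \eqref{eq:MN} at $s=\bar\lambda_n$ with $v_n$. As $N_n$ is bounded, we get $\|M_n(\bar\lambda_n)^*(B^{(n)})^*v_n\|\le c\delta_n$. Proposition \ref{pr:bounded}(a) then gives $\sqrt{\delta_n}<c\delta_n$, which is impossible for large $n$.

\emph{Case 2: there is no such sequence.} Since $\omega_*<\omega$, there is a spurious sequence of rate less than $\omega$. By (R1), a subsequence has as its limit an eigenvalue $\mu\in\Hp$ of $A$, of multiplicity $r$ say. The boundary of a small disc around $\mu$ contains no limit of a spurious sequence, for otherwise we would be in Case 1. By Lemma \ref{lem}(c), infinitely many $A_n$ have at least $r+1$ eigenvalues in the disc. By Proposition \ref{pr:bounded}(b), $\limsup\|K_n\|=\infty$ for every $B$.
\end{proof}

\begin{remark}
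Let $(A,B)$ be $\omega$-stabilizable and let $A$ be given by a form $\fa$. By Theorems \ref{thm:galerkin} and \ref{thm:main}, the Riccati solutions converge strongly for \emph{all} Galerkin schemes if and only if $\omega<\omega_\fa$. This is the exact condition which can replace the compact embedding in \cite{BK}.
\end{remark}

\subsection{Heat equations with memory}\label{sec4.3}

Let $H$, $W$ and $Z$ be infinite-dimensional separable Hilbert spaces, with $W$ densely and compactly embedded in $H$. Let $C\in\Ls(W,Z)$, with adjoint $C^*\in\Ls(Z,W)$, and let $\Lambda\in\Ls(Z)$ be self-adjoint. On $X=H\times Z$ and $V=W\times Z$ consider the form
\begin{equation}\label{eq:form}
 \fa\big((y,z),(p,q)\big)=\ip yp_W+\ip z{Cp}_Z-\ip{Cy}q_Z+\ip{\Lambda z}q_Z .
\end{equation}
Equation \eqref{eq:pde} corresponds to
\[
 H=L^2(\Omega),\quad W=H^1_0(\Omega),\quad \|y\|_W^2=\eta\|\nabla y\|^2_{L^2},\quad Cy=\nabla y|_{\Omega_1},\quad \Lambda=\kappa I,
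\]
with $Z$ the closure of the range of $C$ in $L^2(\Omega_1)^d$. The second component of the state is $z(t)=\int_0^te^{-\kappa(t-s)}Cy(s)\dd s$, and $Bu=(\sum b_iu_i,0)$. Finitely many relaxation times and bounded variable coefficients, with a uniformly positive conductivity and nonnegative memory weights, also fit into \eqref{eq:form}.

Consider a Galerkin scheme with $V_n=W_n\times Z_n$. Let $R_n$ and $P_n^Z$ be the orthogonal projections of $W$ onto $W_n$ and of $Z$ onto $Z_n$. Define the bounded self-adjoint operators
\[
 S=\Lambda+CC^*,\qquad S_n=P_n^Z(\Lambda+CR_nC^*)|_{Z_n}.
\]
Then $S_nP_n^Z\to S$ strongly. The relation $A_n^*(y,z)=(f,g)$ means that
\begin{equation}\label{eq:adj}
 \ip fp_H=-\ip{y-C^*z}p_W\quad(p\in W_n),\qquad g=-P_n^Z(Cy+\Lambda z).
\end{equation}
With $J(y,z)=(-y,z)$ we have $A_n^*=JA_nJ$ and $A^*=JAJ$.

\begin{framed}
\begin{proposition}\label{pr:slow}
(a) Every spurious sequence, with $v_n=(y_n,z_n)$, has a real limit $\lambda$. It satisfies $\|y_n\|_H\to0$ and $(S_n+\lambda)z_n\to0$. Conversely, weakly null unit vectors $z_n\in Z_n$ with $(S_n+\lambda)z_n\to0$ give a spurious sequence with the same indices and with limit $\lambda$.

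(b) If the limit $\lambda$ of a spurious sequence is not in $\sigma(A)$, then along that sequence $A_n$ has real eigenvalues converging to $\lambda$.
\end{proposition}
\end{framed}

\begin{proof}
(a) We have $\|y_n\|_W^2+\ip{\Lambda z_n}{z_n}=-\Re\lambda_n+o(1)$, so $y_n$ is bounded in $W$. By compactness $\|y_n\|_H\to0$, and so $\|z_n\|\to1$. The second equation in \eqref{eq:adj} now shows that $\lambda_n$ is bounded. The first, tested with $p=y_n-R_nC^*z_n$, shows that this element tends to zero in $W$. Returning to the second equation we obtain $(S_n+\lambda_n)z_n\to0$. Since $S_n$ is self-adjoint, $\Im\lambda_n\to0$.

Conversely, put $v_n=(R_nC^*z_n,z_n)$. Its first component is weakly null in $W$, so it tends to zero in $H$. By \eqref{eq:adj}, $A_n^*v_n=(0,-S_nz_n)$. Normalizing $v_n$ gives the claim.

(b) For real $s$ the operator $J(s-A_n^*)$ is self-adjoint. At $s=\lambda$ it has an eigenvalue $\epsilon_n\to0$. By Rellich's theorem \cite[Section II.6]{Kato}, this extends to an eigenvalue $\tau_n(s)$ which is analytic on $\R$, with unit eigenvector $w_n(s)$, and
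\[
 \tau_n'(s)=\ip{Jw_n(s)}{w_n(s)}\in[-1,1].
\]
If $|s_n-\lambda|\le2|\epsilon_n|$, then $|\tau_n(s_n)|\le3|\epsilon_n|$, so $(A_n^*-\lambda)w_n(s_n)\to0$. These vectors are weakly null by Lemma \ref{lem}(a), and part (a) gives $\tau_n'(s_n)\to1$. Thus, for large $n$, $\tau_n'\ge1/2$ on the interval $|s-\lambda|\le2|\epsilon_n|$, and $\tau_n$ has a zero in it.
\end{proof}

The proof of (a) remains valid if $\Lambda$ depends on $n$ and is uniformly bounded. It also remains valid if $W_n=W$ and $Z_n=Z$ for all $n$.

\begin{framed}
\begin{theorem}\label{thm:memory}
Consider the form \eqref{eq:form}, a Galerkin scheme with $V_n=W_n\times Z_n$, and a coercive $Q$.

(i) We have $\omega_0=\min\ess(S)$ and
\begin{equation}\label{eq:formula}
 \omega_*=\inf\big\{\liminf\ip{S_nz_n}{z_n}\ \big|\ z_n\in Z_n\text{ weakly null},\ \|z_n\|=1\big\}\le\omega_0 .
\end{equation}

(ii) If $\omega_*<\omega<\omega_0$, then $\limsup\|K_n\|=\infty$ for every $B$.

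(iii) Suppose in addition that $m=1$ and $-\omega_*\notin\sigma(A)$. Then every $B$ outside a meager subset of $X$ has the following property. For each $s_0$ there are infinitely many $n$ such that either $K_n$ does not exist, or $A+BK_nP_n$ has a real eigenvalue larger than $s_0$.
\end{theorem}
\end{framed}

\begin{proof}
(i) Let $\gamma_0=\min\ess(S)$. Apply Proposition \ref{pr:slow}(a) with $W_n=W$ and $Z_n=Z$. It shows that there are weakly null unit vectors with $(A^*-\lambda)v_k\to0$ if and only if $-\lambda\in\ess(S)$. Such vectors are also approximate eigenvectors of $(A+BK)^*$, so $\omega_0\le\gamma_0$. For $\lambda\in\C^+_{-\gamma_0}$ there are no such vectors, so $\lambda-A^*$ has closed range and finite-dimensional kernel. It is invertible for large $\lambda$. Hence the spectrum in this half-plane consists of isolated eigenvalues of finite multiplicity \cite[Section IV.5]{Kato}. As $\mathbb T$ is analytic, only finitely many lie in any smaller closed half-plane. Now (R1) gives $\omega_0\ge\gamma_0$.

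Let $\gamma$ be the infimum in \eqref{eq:formula}. Projecting each member of a Weyl sequence for $S$ at $\gamma_0$ onto a sufficiently late $Z_n$ gives $\gamma\le\gamma_0$. Proposition \ref{pr:slow}(a) gives $\omega_*\ge\gamma$.

For the reverse inequality let $T_n=S_n-\gamma$. A diagonal argument gives weakly null unit vectors $z_n$ with $\ip{T_nz_n}{z_n}\to0$. The vectors $w_n=T_nz_n$ are weakly null, because $T_nP_n^Z$ converges strongly. By the definition of $\gamma$, for small fixed $t>0$,
\[
 0\le\liminf\ip{T_n(z_n-tw_n)}{z_n-tw_n}\le-t\limsup\|w_n\|^2 .
\]
Thus $w_n\to0$, and Proposition \ref{pr:slow}(a) gives $\omega_*\le\gamma$.

(ii) In Case 2 of the proof of Theorem \ref{thm:main}(iii) this has been shown. In Case 1, Proposition \ref{pr:slow} gives eigenvalues of $A_n$ converging to a point of $\Hp\setminus\sigma(A)$. Proposition \ref{pr:bounded}(b) with $r=0$ then excludes bounded gains.

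(iii) Fix an integer $s_0>\zeta$ and let
\begin{equation}\label{eq:Phi}
 \Phi_n(s)=1-K_nP_n(s-A)^{-1}B .
\end{equation}
Since $\Phi_n(s)\to1$ as $s\to+\infty$, the inequality $\Phi_n(s_0)<0$ gives a zero $s>s_0$ of $\Phi_n$. This zero is an eigenvalue of $A+BK_nP_n$, with eigenvector $(s-A)^{-1}B$. Let $\mathcal U_n$ be the set of $B\in X$ for which $K_n$ does not exist or $\Phi_n(s_0)<0$. By Baire's theorem it suffices to show that each open ball $\mathcal O\subset X$ meets the interior of $\mathcal U_n$ for infinitely many $n$.

Proposition \ref{pr:slow}(b) gives real eigenvalues $\lambda_n\to-\omega_*$ of $A_n^*$, with real unit eigenvectors $v_n$. These are weakly null by Lemma \ref{lem}(a). The vectors $w_n=Jv_n$ are eigenvectors of $A_n$, and $\ip{w_n}{v_n}\to1$. Fix any such $n$ so large that $v_n^\perp$ meets $\mathcal O$, $\ip{w_n}{v_n}>0$ and $\lambda_n\in\Hp\setminus\sigma(A)$.

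If $K_n$ exists for no $B$, there is nothing to prove. Otherwise the eigenvalues of $A_n$ in $\overline{\Hp}$ are geometrically simple, and $\lambda_n$ is algebraically simple because $\ip{w_n}{v_n}\neq0$. The vector $v_n$ is not an eigenvector of $A^*$, since for a Galerkin scheme its eigenvalue would be $\lambda_n$. We can therefore choose $B_0\in\mathcal O\cap v_n^\perp$ which is orthogonal neither to $(s_0-A^*)^{-1}v_n$ nor to any eigenvector of $A_n^*$ for another eigenvalue in $\overline{\Hp}$.

Take $B=B_0+\epsilon w_n$ with $\epsilon\ne0$, and write $x\in V_n$ as $x=x'+\epsilon\theta w_n$ with $x'\perp v_n$. The system in the LQR problem becomes
\[
 \dot x'=(A_n+\omega I)x'+P_nB_0u,\qquad\dot\theta=(\lambda_n+\omega)\theta+u .
\]
It is stabilizable and does not depend on $\epsilon$. In these coordinates the state weight is continuous in $\epsilon$, and at $\epsilon=0$ its only unobservable eigenvalue is $\lambda_n+\omega>0$. The Hamiltonian matrix then has no imaginary eigenvalue, so the stabilizing Riccati solution exists and is continuous at $\epsilon=0$ \cite{LR}. The coefficient of $\theta$ in the gain therefore tends to a limit $g$, and $g\ne0$ because the limiting gain is stabilizing. Hence
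\[
 \lim_{\epsilon\to0}\epsilon\,\Phi_n(s_0)=-g\,\frac{\ip{(s_0-A)^{-1}B_0}{v_n}}{\ip{w_n}{v_n}}\ne0 .
\]
For small $\epsilon$ of the right sign we have $B\in\mathcal O$ and $\Phi_n(s_0)<0$. This persists near $B$, since $K_n$ depends continuously on $B$ on the open set where it exists.
\end{proof}

\begin{remark}\label{rm:cure}
For $z\in Z_n$ we have $\ip{S_nz}z=\ip{Sz}z-\|(I-R_n)C^*z\|_W^2$. Therefore
\[
 0\le\omega_0-\omega_*\le\limsup\|(I-R_n)C^*P_n^Z\|^2 .
\]
So every rate below $\omega_0$ is recovered if the temperature spaces $W_n$ are fine enough relative to the memory spaces $Z_n$.

In \cite{SAMN}, $\Omega_1=\Omega$ and $Z_n=\nabla W_n$. There $C^*\nabla f=f/\eta$, so $S=(\kappa+1/\eta)I$, $C^*Z_n=W_n$ and $\omega_*=\omega_0$. For the same equation $\omega_\fa=\kappa$, as is seen from $\fa(v,v)=\|y\|_W^2+\kappa\|z\|^2$. For $\kappa\le\omega<\omega_0$, the matching of the two spaces in \cite{SAMN} therefore cannot be replaced by the approximation property alone.
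\end{remark}

\section{Examples}\label{sec5}

We now apply the usual finite element semidiscretization, $Z_n=CW_n$, to two instances of \eqref{eq:pde} with $\Omega_1\ne\Omega$. In the first we prove destabilization for explicit actuators. In the second the mesh fits the interface. No numerical computation enters the proofs.

\subsection{Example 1: a rod with memory in part of its length}

Let $\Omega=(0,1)$ and $\Omega_1=(0,a)$ with $0<a<1$. Then $Z=L^2(0,a)$, and we extend its elements by zero. Let $W_n$ be spanned by the hat functions of the uniform mesh of width $1/n$. For large $n$, $Z_n$ consists of all functions on $(0,a)$ which are constant on each cell.

Let $I_n$ be the last cell meeting $(0,a)$, and let $f_n\in(0,1]$ be the fraction of it which lies in $(0,a)$. For $x=(y,z)$ let $\ell_n(x)$ be the mean of $z$ over $I_n\cap(0,a)$, and put
\[
 e_n=(0,1_{I_n\cap(0,a)}),\qquad E_nx=\ell_n(x)e_n,\qquad\lambda_n=-\kappa-f_n/\eta .
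\]
The orthogonal projections $E_n$ tend strongly to zero. We also regard them as acting on $Z$.

We have $\eta(C^*z)'=z-\int z$, and $\eta(R_nC^*z)'$ is obtained from this by averaging over cells. Hence
\begin{equation}\label{eq:Srod}
 \ip{Sz}z=\Big(\kappa+\frac1\eta\Big)\|z\|^2-\frac1\eta\Big|\int z\Big|^2,\qquad S_n=P_n^ZS|_{Z_n}-\frac{1-f_n}\eta E_n .
\end{equation}
By Theorem \ref{thm:memory},
\[
 \omega_0=\kappa+\frac1\eta,\qquad
 \omega_*=\kappa+\frac{\liminf f_n}{\eta}=\begin{cases}\kappa+1/(q\eta)&\text{if }a=p/q\text{ in lowest terms},\\ \kappa&\text{if $a$ is irrational}.\end{cases}
\]
The operator $A$ is exponentially stable, because $\fa(v,v)\ge\min\{\eta\pi^2,\kappa\}\|v\|^2$.

\begin{framed}
\begin{theorem}\label{thm:rod}
Let $a$ be irrational and let $Q$ be coercive. Let $B=(b,0)$, where $b\in L^2(0,1)$ is nonnegative, nonzero and vanishes on $(a,1)$. Suppose that
\begin{equation}\label{eq:range}
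 \kappa<\frac{\eta\pi^2}{4(1-a)^2}<\omega<\kappa+\frac1\eta
\end{equation}
and that $(A,B)$ is $\omega$-stabilizable. Then for every $s_0>0$ there is a set of integers $n$, of positive lower density, for which $K_n$ exists and $A+BK_nP_n$ has a real eigenvalue larger than $s_0$.
\end{theorem}
\end{framed}

\begin{proof}
The cut cell carries a spurious mode near $\lambda_n$, which is driven by the heat flux at $a$. We find a zero of the transfer function to this flux, and then compute the effect of the gain when $\lambda_n$ is close to that zero.

\medskip\noindent\textbf{Step 1: the flux.} For $s\in\C^+_{-\omega_0}\setminus\sigma(A)$ write $G(s)=(y,z)$. The flux $\varphi=\eta y'+z$ lies in $H^1(0,1)$ and $sy=\varphi'+b$. Put $\Sigma(s)=\varphi(a)$ and $p(\xi)=1_{(a,1)}(\xi)-\xi$. Integration by parts gives
\begin{equation}\label{eq:flux}
 \Sigma(s)=\int_0^1(b-sy)p\dd\xi+\int_0^1z\dd\xi .
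\end{equation}
On $(0,a)$ we have $(s+\kappa)z=y'$, so $\varphi=\eta(s+\omega_0)z$ there. As $\varphi$ is continuous,
\begin{equation}\label{eq:true}
 \ell_n(G(s))\to\frac{\Sigma(s)}{\eta(s+\omega_0)} .
\end{equation}

For $s\ne-\kappa$ let $\nu=\eta+1/(s+\kappa)$, $k_1^2=s/\nu$, $k_2^2=s/\eta$ and $\psi(\xi)=\sinh(k_1\xi)/k_1$. On $(a,1)$ we have $y=\alpha\sinh(k_2(1-\xi))/k_2$ for a constant $\alpha$. On $(0,a)$ we have $sy-\nu y''=b$. Multiply this by $\psi$, integrate, and use the continuity of $y$ and $\varphi$ at $a$. This gives $\int b\psi=\alpha h(s)$, where
\[
 h(s)=\nu\psi'(a)\frac{\sinh(k_2(1-a))}{k_2}+\eta\psi(a)\cosh(k_2(1-a)).
\]
The same computation with $b=0$ shows that $s$ is not an eigenvalue if $h(s)\ne0$. In that case
\[
 \Sigma(s)=-\frac{\eta\cosh(k_2(1-a))}{h(s)}\int_0^ab\psi\dd\xi .
\]
In particular $\Sigma(s_0)<0$. Let $\mu_0=-\eta\pi^2/(4(1-a)^2)$, which lies in $(-\omega,-\kappa)$ by \eqref{eq:range}. At $s=\mu_0$ the hyperbolic cosine has a simple zero. Also $\nu<0$ there, so $k_1^2>0$, $h(\mu_0)\ne0$ and $\int b\psi>0$. Thus $\mu_0\notin\sigma(A)$, and $\Sigma$ has a simple zero at $\mu_0$.

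In Steps 2 and 3 we consider indices $n$ along which
\begin{equation}\label{eq:lam}
 \lambda_n\to\lambda\in(-\omega,-\kappa)\setminus\sigma(A),\qquad\Sigma(\lambda)\ne0 .
\end{equation}
By \eqref{eq:Srod} and Proposition \ref{pr:slow}(a), there is a spurious sequence with these indices and with limit $\lambda$. Along these indices the only other possible limit is $-\omega_0$.

\medskip\noindent\textbf{Step 2: the structure of the gains.} Let $p_n\in W_n$ have derivative $n1_{I_n}-1$, so that $p_n\to p$ in $L^2$. Let $x=(y,z)$ solve $\dot x=A_nx+B_nu$, and put
\begin{equation}\label{eq:theta}
 \theta=\eta\ell_n(x)+\int yp_n .
\end{equation}
Testing the first equation with $p_n$, and restricting the second to $I_n$, we find
\[
 \frac{\rm d}{{\rm d}t}\int yp_n=-\eta y'|_{I_n}-f_n\ell_n(x)+\int z+u\int bp_n,\qquad \frac{\rm d}{{\rm d}t}\ell_n(x)=y'|_{I_n}-\kappa\ell_n(x).
\]
Consequently $(x,\theta)$ solves the following system on $V_n\times\R$:
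\begin{align}
 \dot x&=A_nx+B_nu-\frac{1-f_n}\eta\Big(\ell_n(x)-\frac1\eta\Big(\theta-\int yp_n\Big)\Big)e_n,\label{eq:aug1}\\
 \dot\theta&=\lambda_n\Big(\theta-\int yp_n\Big)+\int z+u\int bp_n.\label{eq:aug2}
\end{align}
The extra term in \eqref{eq:aug1} vanishes by \eqref{eq:theta}. By uniqueness, every solution of this system which satisfies \eqref{eq:theta} initially arises in this way.

Since $E_n\to0$ strongly and $\|e_n\|\to0$, this system is a scheme for the system on $X\times\R$ given by
\[
 \tilde A(x,\theta)=\Big(Ax,\ \lambda\theta-\lambda\int yp+\int z\Big),\qquad\tilde B=\Big(B,\int bp\Big).
\]
Along any spurious sequence for it, the scalar component tends to zero. The other component therefore gives a spurious sequence for $A_n-\eta^{-1}(1-f_n)E_n$. This operator arises from \eqref{eq:form} on replacing $\Lambda$ by $\kappa I+\eta^{-1}(1-f_n)E_n$, which cancels the last term in \eqref{eq:Srod}. By Proposition \ref{pr:slow}(a) the rate is $\omega_0$. So the threshold of the extended scheme exceeds $\omega$.

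The operator $\tilde A$ generates an analytic semigroup and has spectrum $\sigma(A)\cup\{\lambda\}$. At the eigenvalues of $A$ the Hautus test for $(\tilde A,\tilde B)$ is the same as for $(A,B)$. The left eigenvector at $\lambda$ is the functional $(x,\theta)\mapsto\theta-\lambda\int\hat yp+\int\hat z$, where $(\hat y,\hat z)=(\lambda-A)^{-1}x$. By \eqref{eq:flux}, its value at $\tilde B$ is $\Sigma(\lambda)\ne0$. So $(\tilde A,\tilde B)$ is $\omega$-stabilizable.

Proposition \ref{pr:unif} now gives a feedback which uniformly stabilizes \eqref{eq:aug1}--\eqref{eq:aug2} at rate $\omega$. Using the inputs it generates in the original LQR problem, we see that $\Pi_n$ exists for large $n$ and
\[
 \ip{\Pi_nx}x\le c\big(\|x\|^2+|\ell_n(x)|^2\big)\qquad(x\in V_n).
\]
Since $\ell_n(B_n)=0$, the Cauchy--Schwarz inequality gives $|K_nx|\le c(\|x\|+|\ell_n(x)|)$. Hence
\[
 K_nP_n=K_n'+g_n\ell_n,\qquad K_n'=K_nP_n(I-E_n),\quad g_n=K_ne_n,
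\]
with $K_n'$ and $g_n$ bounded. Along a subsequence, $K_n'\to K'$ pointwise and $g_n\to g$.

\medskip\noindent\textbf{Step 3: identification of the limit.} Let $s\in\C^+_{-\omega_0}$ with $s\notin\sigma(A)\cup\{\lambda\}$. Lemma \ref{lem}(b) gives $G_n(s)\to G(s)$. Apply \eqref{eq:theta} and \eqref{eq:aug2} to the solution $x=e^{st}G_n(s)$, $u=e^{st}$, and use \eqref{eq:flux}. We obtain $\ell_n(G_n(s))\to\Sigma(s)/(\eta(s-\lambda))$. Therefore
\begin{equation}\label{eq:Dt}
 \frac1{M_n(s)}=1-K_nG_n(s)\to\tilde D(s):=1-K'G(s)-\frac{g\,\Sigma(s)}{\eta(s-\lambda)} .
\end{equation}
The function $\tilde D$ is meromorphic on $\C^+_{-\omega_0}$. It tends to $1$ at infinity in $\overline{\Hp}$, because $G(s)=O(1/|s|)$ there and $\Sigma$ is bounded by \eqref{eq:flux}. By \eqref{eq:kalman} it has no zeros in $\Hp$, and $|\tilde D|^2=1+\|Q^{1/2}G\|^2$ on the line $\Re s=-\omega$, apart from finitely many points.

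By Vitali's theorem, $M_n\to1/\tilde D$ locally uniformly in $\Hp$. Lemma \ref{lem}(c) and Hurwitz's theorem show that $\tilde D$ has a pole at $\lambda$, and a pole of order at least $r$ at each eigenvalue of $A$ in $\Hp$ of multiplicity $r$. By \eqref{eq:Dt} these orders are exactly $1$ and $r$, and there are no other poles in $\Hp$. Put
\[
 D(s)=\frac{s-\lambda}{s+\lambda+2\omega}\,\tilde D(s).
\]
The first factor has modulus one on $\Re s=-\omega$. So $D$ has no zeros in $\Hp$, and its poles there, its boundary modulus and its limit at infinity depend neither on $\lambda$ nor on the subsequence. By the maximum principle, the quotient of two such functions is $1$. Thus \emph{$D$ is one fixed function}. At real points of $\Hp\setminus\sigma(A)$ it is real, finite and nonzero.

Comparing residues at $\lambda$ in \eqref{eq:Dt} gives $-g\Sigma(\lambda)/\eta=2(\lambda+\omega)D(\lambda)$. Recall $\Phi_n$ from \eqref{eq:Phi}. By \eqref{eq:true},
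\[
 \Phi_n(s_0)\to\tilde D(s_0)+\frac{g\,\Sigma(s_0)}{\eta}\Big(\frac1{s_0-\lambda}-\frac1{s_0+\omega_0}\Big),
\]
that is,
\begin{equation}\label{eq:limit}
 \Phi_n(s_0)\to\frac{s_0+\lambda+2\omega}{s_0-\lambda}D(s_0)-\frac{2(\lambda+\omega)(\lambda+\omega_0)}{(s_0-\lambda)(s_0+\omega_0)}\,\frac{D(\lambda)\Sigma(s_0)}{\Sigma(\lambda)} .
\end{equation}
The limit does not depend on the subsequence chosen in Step 2, so \eqref{eq:limit} holds whenever \eqref{eq:lam} does.

\medskip\noindent\textbf{Step 4: instability.} We have $D(\mu_0)\Sigma(s_0)\ne0$, and $\Sigma$ changes sign at $\mu_0$. So the right side of \eqref{eq:limit} tends to $-\infty$ as $\lambda$ approaches $\mu_0$ from one of the two sides. Choose a compact interval $\mathcal I$ of positive length on which this expression is negative and the conditions on $\lambda$ in \eqref{eq:lam} hold. By compactness of $\mathcal I$, for all but finitely many $n$ with $\lambda_n\in\mathcal I$, the gain $K_n$ exists and $\Phi_n(s_0)<0$. As explained after \eqref{eq:Phi}, $A+BK_nP_n$ then has a real eigenvalue larger than $s_0$. Finally, $f_n$ is the fractional part of $na$. By Weyl's equidistribution theorem, these $n$ have density $\eta|\mathcal I|>0$.
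\end{proof}

\begin{remark}
The hypotheses hold for the data of \cite[Example 1]{SAMN}, namely
\[
 \eta=\kappa=0.01,\qquad\omega=1,\qquad b=10\cdot1_{(0.1,0.8)},\qquad Q=2I,
\]
together with $a=\sqrt{2/3}$. Here $\mu_0\approx-0.73$, so \eqref{eq:range} holds.

It remains to check the Hautus test. Since $A^*=JAJ$, we need $\int by\ne0$ for every eigenvector $(y,z)$ of $A$ with eigenvalue $s\in\C^+_{-\omega_0}$. As $y=0$ forces $z=0$, and $\kappa<\eta\pi^2$, the energy identity gives $\Re s<-\kappa$. By the matching conditions at $a$, $y$ does not vanish identically on either side of $a$. If $s$ is real, then $k_1^2>0$. If $s$ is not real, then neither is $k_1^2$, because
\[
 \int_0^1|y|^2+\frac1{k_1^2}\int_0^a|y'|^2+\frac\eta s\int_a^1|y'|^2=0 .
\]
So $k_1\notin i\R$. The integral $\int by$ is a nonzero multiple of $\sinh(0.45k_1)\sinh(0.35k_1)$, and hence is not zero.
\end{remark}

\subsection{Example 2: a plate with a fitted mesh}

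Let $\Omega=(-1,1)\times(0,1)$ and $\Omega_1=(-1,0)\times(0,1)$. Fix a positive integer $\rho$ and let $n$ be a multiple of $\rho$. Let $W_n$ consist of the continuous bilinear elements on the tensor mesh with step $1/n$ in $\xi_2$, step $1/n$ in $\xi_1<0$ and step $\rho/n$ in $\xi_1>0$. These meshes are quasi-uniform and fit the interface. For $\rho>1$ they are finer in the material with memory.

\begin{framed}
\begin{theorem}\label{thm:plate}
For this equation and this scheme,
\[
 \omega_0=\kappa+\frac1{2\eta},\qquad\omega_*=\kappa+\frac1{\eta\big(1+\sqrt{(1+\rho^2)/2}\,\big)} .
\]
In particular, $\omega_*=\omega_0$ if and only if $\rho=1$.
\end{theorem}
\end{framed}

\begin{proof}
Decompose $W$ into the functions supported in the left half, those supported in the right half, and those harmonic in both halves. The decomposition is orthogonal both in $W$ and for the form $\ip{Cy}{Cp}$. The functions of the third kind are even in $\xi_1$. So $C^*C$ equals $1/\eta$, $0$ and $1/(2\eta)$ on the three subspaces, each of which has infinite dimension. As $CC^*$ is injective on $Z$, we get $\sigma(S)=\ess(S)=\{\kappa+1/\eta,\ \kappa+1/(2\eta)\}$. This gives $\omega_0$.

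The same decomposition applies to $W_n$, with discrete harmonic functions. These separate along the discrete sine functions of $\xi_2$, whose eigenvalues are
\[
 \nu_k=6n^2\,\frac{1-\cos(k\pi/n)}{2+\cos(k\pi/n)}\in[k^2\pi^2,12n^2),\qquad1\le k<n .
\]
Let $L(\nu,h)$ be the minimum of $\int_0^1(f'^2+\nu f^2)$ over continuous piecewise linear $f$ with step $h$ such that $f(0)=1$ and $f(1)=0$. The eigenvalues of $S_n$ are $\kappa+1/\eta$ and
\[
 \kappa+\frac1{\eta(1+\vartheta_{k,n})},\qquad\vartheta_{k,n}=\frac{L(\nu_k,\rho/n)}{L(\nu_k,1/n)} .
\]
The nodal values of the minimizer satisfy $2\alpha f_j=\beta(f_{j-1}+f_{j+1})$, where $\alpha=1/h+\nu h/3$ and $\beta=1/h-\nu h/6$. The minimum is $\alpha f_0-\beta f_1$. Solving the recurrence gives
\[
 L(\nu,h)=L_0\,\frac{1+\epsilon}{1-\epsilon},\qquad L_0=\sqrt{\nu(1+\nu h^2/12)},\qquad\epsilon=\Big(\frac{\alpha-L_0}{\alpha+L_0}\Big)^{1/h}.
\]
For our meshes $\alpha h\le1+4\rho^2$, so $0\le\epsilon\le\exp(-2\sqrt\nu/(1+4\rho^2))$.

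For fixed $k$, $\vartheta_{k,n}\to1$ as $n\to\infty$. As $k\to\infty$ we have, uniformly in $n$,
\[
 \vartheta_{k,n}^2=\frac{1+\rho^2t}{1+t}\,(1+o(1)),\qquad t=\frac{\nu_k}{12n^2}\in(0,1),
\]
and $t\to1$ for $k=n-1$. Hence $\max_k\vartheta_{k,n}\to\sqrt{(1+\rho^2)/2}$. The least eigenvalue of $S_n$ therefore tends to the number $\gamma$ claimed for $\omega_*$, and \eqref{eq:formula} gives $\gamma\le\omega_*\le\omega_0$. This settles the case $\rho=1$. If $\rho>1$, then $\gamma\notin\sigma(S)$. The corresponding unit eigenvectors are then weakly null, and \eqref{eq:formula} gives $\omega_*\le\gamma$.
\end{proof}

For $\eta=\kappa=0.01$ and $\rho=2$ we get $\omega_0=50.01$ and $\omega_*\approx38.75$. Every rate between these numbers can be achieved with finitely many actuators. By Theorem \ref{thm:memory}(ii), the gains computed for such a rate diverge however the actuators are chosen.

\section{Conclusion}\label{sec6}

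For systems with finitely many bounded inputs and a coercive state weight, the convergence of early lumping is decided by two independent conditions. The system must be $\omega$-stabilizable, and $\omega$ must lie below the threshold of the scheme. For heat equations with memory, the threshold can be found from a symmetric eigenvalue problem before any actuator is chosen. Standard finite elements can have a threshold well below the best achievable rate, and the resulting controllers can destabilize a stable equation on arbitrarily fine meshes. Remark \ref{rm:cure} shows how to choose the spaces so that this does not happen.

Two questions are left open. At $\omega=\omega_*$ we have shown that the Riccati solutions diverge, but we make no claim about the gains. Above the threshold we have proved instability of the true closed loop only in the settings of Theorem \ref{thm:memory}(iii) and Theorem \ref{thm:rod}. We do not know whether it is generic for all Galerkin schemes.

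\end{document}
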